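\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hW}{\widehat W}
\newcommand{\tK}{\widetilde K}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}

\title{Gradient Descent on a Deep Matrix Factorization with Shared Layers Solves Third-Order Tensor PCA Below the Unfolding Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent from a small initialization is commonly explained as an implicit spectral method. This suggests that its low-rank phase cannot recover a signal that noise has hidden from the leading singular vectors. We show that it can. The target consists of $n$ matrices of size $n\times n$ that form a rank-one tensor of norm $\lambda$, perturbed by independent Gaussian entries of variance $\sigma^2$. The ratio $\lambda/(\sigma n^{3/4})$ is fixed as $n\to\infty$. When it is below one, the leading singular vectors of every unfolding are asymptotically orthogonal to the signal. We fit the matrices by a full-width factorization with at least three shared layers on the left and one on the right. The shared layers start at small multiples of the identity, the right one smaller by a factor $e^{-\beta\sqrt n}$. Under an explicit spectral condition, we prove that plain gradient descent on the squared loss reaches a low-rank interval after polynomially many iterations, with probability tending to one. On this interval the iterate approximates the rank-one maximum likelihood estimator and has error $O(\sigma\sqrt n)$. For $\beta=0$ the condition is exactly the unfolding threshold. For $\beta=1$ it holds whenever $\lambda\ge0.86\,\sigma n^{3/4}$.
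\end{abstract}

\section{Introduction}

The standard way to extract low-rank structure from noisy data is to truncate a singular value decomposition. Much of the theory of implicit regularization says that gradient descent does the same thing without being told to. From a small initialization it first aligns with leading singular vectors and then fits them one at a time \cite{LLL,SS}. For deep matrix factorization with identity initialization, Chou, Gieshoff, Maly and Rauhut \cite{CGMR} located \emph{low-rank intervals}, during which the iterate is close to a truncation of the target.

Wang and Chou \cite{WC} asked when these intervals survive an additive perturbation. For symmetric perturbations they bounded the shift of the interval and the error of the iterate. Their iterates share the eigenvectors of the perturbed target. In that setting, therefore, the low-rank phase finds the signal only if the leading eigenvectors do.

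The situation is less clear when several perturbed matrices are fitted with shared layers, as in a multi-task linear network. If the noiseless matrices are multiples of one rank-one matrix, the data follow the spiked tensor model \cite{MR}. Recovery is statistically possible at $\lambda\asymp\sigma\sqrt n$, and is conjectured to require $\lambda\gtrsim\sigma n^{3/4}$ in polynomial time \cite{ZX}. The singular value decomposition of an unfolding has the exact threshold $\lambda=\sigma n^{3/4}$ \cite{BHH}. Gradient descent on the rank-one model is believed to need the much larger signal $\lambda\gtrsim\sigma n$ \cite{BGJ}. We ask:
\begin{center}
\textit{Can the low-rank phase of plain gradient descent recover the signal under perturbations\\ so large that truncated singular value decompositions fail?}
\end{center}

\subsection{Main Contributions}

The answer is yes. We fit matrices $Y_1,\dots,Y_n$ by $X_i=W_N\cdots W_1G_iV^\top$, where $N\ge3$ and all factors are $n\times n$. The initialization is $W_j=\alpha I$, $G_i=0$ and $V=\alpha e^{-\beta\sqrt n}I$, with $\alpha$ polynomially small. The signal has rank one, the noise is Gaussian, and $\theta=\lambda^2/(\sigma^2n^{3/2})$ is fixed.

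\textit{Stability below the spectral threshold.} Theorem~\ref{thm:main} assumes the explicit condition $\kappa(\theta,\beta)>1$, with $\kappa$ defined in \eqref{eq:kappa}. It shows that, with probability tending to one, gradient descent has a low-rank interval on which the iterate is within any prescribed inverse polynomial of the best rank-one approximation of the perturbed tensor. The error is then $O(\sigma\sqrt n)$, which is the minimax rate \cite{ZX}. The step size is constant and the number of iterations is polynomial. There is no rank constraint, penalty, normalization, averaging or data-dependent initialization.

\textit{An explicit role for the initialization.} We have $\kappa(\theta,0)=\theta$, so equal scales reach the unfolding threshold $\theta=1$. On the other hand, $\kappa(\theta,1)>1$ for all $\theta\ge0.86^2$. Hence, for
\[
0.86\le\frac{\lambda}{\sigma n^{3/4}}<1,
\]
gradient descent has relative error $O(n^{-1/4})$, although the leading singular vectors of every unfolding are asymptotically orthogonal to the signal.

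\textit{A mechanism that combines two depths.} The single layer $V$ grows first and becomes an exponential function of one Gram matrix of the data. This gives extra weight to the signal even when that matrix has no outlier. The deep chain then sees a reweighted Gram matrix, which does have an outlier, and it amplifies a relative gap of order $n^{-1/2}$ into a rank-one collapse.

\subsection{Related Work}

\textit{Implicit regularization and its stability.} The starting point of this paper is \cite{WC}, which builds on \cite{CGMR}. Both reduce the dynamics to independent scalar recursions. No such exact reduction is available here. Low-rank bias in tensor models is studied in \cite{RMC,KVIK}. We use the conservation laws of \cite{ACH,DHL} and, as in \cite{LLL}, the homogeneous flow that governs the escape from the origin. Controlling discretization by the integral of the Hessian is an idea from \cite{EC}.

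\textit{Spectral methods for tensor PCA.} Unfolding was proposed for this model in \cite{MR}, and its exact threshold was found in \cite{BHH}. Higher-order orthogonal iteration started from the unfoldings attains the minimax rate when $\theta$ exceeds a large constant \cite{ZX}. The reweighting that appears below resembles a soft version of one step of that iteration. In the symmetric model, higher-order spectral algorithms trade running time for signal strength \cite{WEM}. We do not claim that $0.86$ is optimal among polynomial-time algorithms.

\textit{Local algorithms for tensor PCA.} Several modified local methods approach the exponent of unfolding in the symmetric model. They include homotopy \cite{ADGM}, gradient averaging, analyzed heuristically in \cite{BCR}, and annealed Markov chains with ergodic averaging \cite{DS}. The closest work is that of Ding, Gu, Liu and Fang \cite{DGLF}, who use overparameterization and identity initialization. They treat symmetric tensors of order at least four by normalized stochastic gradient ascent with fresh samples, and reach the threshold up to logarithmic factors for even orders. See \cite{DLF} for the asymmetric model. To our knowledge, no earlier work proves that unmodified gradient descent succeeds below the unfolding threshold.

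\subsection{Organization}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:spec} derives the spectral condition. Sections~\ref{sec:dyn} and~\ref{sec:collapse} follow the escape flow from the initialization to a rank-one state. Section~\ref{sec:main} proves the main theorem for gradient descent, and Section~\ref{sec:concl} discusses its limits.

\section{Preliminaries}\label{sec:prelim}

\subsection{Deep Matrix Factorization with Shared Layers}

Fix $N\ge3$ and put $D=N+2$. We identify a stack $Z=(Z_i)_{i\le n}$ of $n\times n$ matrices with a tensor whose third index is $i$. The parameters $\bp=(W_1,\dots,W_N,G,V)$ carry the Euclidean norm, and
\[
U=W_N\cdots W_1,\qquad X_i(\bp)=UG_iV^\top,\qquad \cL(\bp)=\tfrac12\|X(\bp)-Y\|_F^2 .
\]
For $\beta\ge0$ we study
\begin{equation}\label{eq:gd}
\bp(k+1)=\bp(k)-\eta\nabla\cL(\bp(k)),\qquad W_j(0)=\alpha I,\quad G(0)=0,\quad V(0)=\alpha e^{-\beta\sqrt n}I .
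\end{equation}

\subsection{Noise Model}

Let $u_1,u_2,u_3$ be deterministic unit vectors and let
\begin{equation}\label{eq:model}
Y=\hW+E,\qquad \hW=\lambda\,u_1\otimes u_2\otimes u_3,\qquad \lambda^2=\theta\sigma^2n^{3/2},
\end{equation}
where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. Gradient descent is invariant under the rescaling $(Y,\bp,\eta)\mapsto(tY,t^{1/D}\bp,t^{2/D-2}\eta)$. We therefore take $\sigma=1/n$. With $\delta=n^{-1/2}$, this gives $\lambda^2=\theta\delta$.

Constants $c,C>0$ depend only on $N,\theta,\beta$ unless stated otherwise, and $n$ is large. We write $\asymp$ for equality up to such constants, and ``whp'' for probability tending to one. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\tau(M)=n^{-1}\tr M$. For a function on an interval, $\|f\|_\Lip$ is its sup norm plus its Lipschitz constant. Derivatives of norms are taken almost everywhere.

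For a stack $Z$, let $Z(x)$ be the matrix with rows $x^\top Z_i$, and let $\|Z\|_\inj=\max_{\|x\|=1}\|Z(x)\|$. Define the vector $Z[M]$ by $\langle x,Z[M]\rangle=\langle Z(x),M\rangle$. Then $\|Z[M]\|\le\|Z\|_\inj\|M\|_*$.

\subsection{Prior Results}

We use standard net arguments, Gaussian concentration, and the Hanson--Wright and Sudakov--Fernique inequalities \cite{Ver}. We also use $\|f(M)-f(M')\|_F\le\|f\|_\Lip\|M-M'\|_F$ for symmetric matrices. Let
\[
\mu_\theta(dx)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1-\theta x+\theta^2)}\,dx+(1-\theta^{-2})_+\,\mathrm{Dirac}_{\theta+1/\theta},
\]
so that $\mu_0$ is the semicircle law. Limits of random quantities are in probability.

\begin{itemize}
\item[(P1)] \cite{WP} Let $\cG$ be an $n\times m$ standard Gaussian matrix with $n\to\infty$ and $n/m\to0$. Let $\cD\succeq0$ be deterministic and bounded, with $m^{-1}\tr\cD$ convergent and $m^{-1}\tr\cD^2\to\varpi^2>0$. Then the empirical spectral distribution of $(\cG\cD\cG^\top-(\tr\cD)I)/(\varpi\sqrt{nm})$ tends to $\mu_0$.
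\item[(P2)] Let $Z$ be a symmetric random matrix with orthogonally invariant law and empirical spectral distribution tending to $\mu_0$. Assume $\|Z\|\le C$ and $\lambda_{\max}(Z)\le2+o(1)$ whp. For a fixed unit vector $u$, the spectral measure at $u$ of $Z+\theta uu^\top$ tends to $\mu_\theta$, and the second eigenvalue is at most $2+o(1)$. If $\theta>1$, the top eigenvalue tends to $\theta+1/\theta$, and the squared overlap of its eigenvector with $u$ tends to $1-\theta^{-2}$. This follows from the rank-one resolvent formula and interlacing; see \cite{BN}. Perturbations of norm $o(1)$ do not affect the conclusions.
\end{itemize}

For comparison only, we recall from \cite{BHH} that if $\theta<1$, the leading singular vectors of each unfolding of $Y$ have overlap $o(1)$ with those of $\hW$.

\section{A Spectral Condition for the Reweighted Target}\label{sec:spec}

The data enter the dynamics through the linear maps
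\[
\Phi(M)=\sum_iY_iMY_i^\top,\qquad \Gamma(M)=\Phi(M)-\tau(M)I,\qquad \Psi(M)=\sum_iE_iME_i^\top-\tau(M)I .
\]
Their adjoints $\Phi^*,\Gamma^*,\Psi^*$ are obtained by transposing the slices. Define
\[
K=\Phi^*(I)=I+\delta S,\qquad P=\frac{e^{\beta S}}{\tau(e^{\beta S})},\qquad \tK=\Phi(P)=I+\delta\widetilde S .
\]
Thus $K$ is the Gram matrix of one unfolding, and $\tK$ is a reweighted Gram matrix of another. The relevant signal strength turns out to be
\begin{equation}\label{eq:kappa}
\kappa(\theta,\beta)=\frac{\theta\int e^{\beta x}\,\mu_\theta(dx)}{\big(\int e^{2\beta x}\,\mu_0(dx)\big)^{1/2}} .
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $\kappa(\theta,0)=\theta$, and $\kappa(\theta,1)>1$ for all $\theta\ge0.86^2$.
\end{lemma}
\begin{proof}
The first claim is immediate. For $\theta<1$, put $x=2\cos\varphi$ and expand $(1-\theta x+\theta^2)^{-1}=\sum_{k\ge1}\theta^{k-1}\sin(k\varphi)/\sin\varphi$. In terms of modified Bessel functions, for $\beta>0$,
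\[
\int e^{\beta x}\mu_\theta(dx)=\sum_{k\ge1}\theta^{k-1}\big(I_{k-1}(2\beta)-I_{k+1}(2\beta)\big)=\frac1\beta\sum_{k\ge1}k\theta^{k-1}I_k(2\beta).
\]
The measure $\mu_\theta$ is the spectral measure of the Jacobi matrix with diagonal $(\theta,0,0,\dots)$ and off-diagonal entries one. Hence the left side is entire in $\theta$, and the identity holds for all $\theta$. So
\[
\kappa(\theta,1)=\big(I_1(4)/2\big)^{-1/2}\sum_{k\ge1}k\theta^kI_k(2),
\]
which increases with $\theta$. The values $I_1(2),\dots,I_4(2)$ exceed $1.59$, $0.688$, $0.212$ and $0.05$, and $I_1(4)<9.76$. At $\theta=0.86^2$ the sum exceeds $2.24$, while $\sqrt{4.88}<2.21$.
\end{proof}

\begin{lemma}\label{lem:unif}
Whp, $\|E\|_\inj\le C\delta$, $\|Y\|_\inj\le2\lambda$, and all matrices $M$ satisfy
\begin{gather}
\|\Gamma(M)-\Psi(M)-\theta\delta(u_2^\top Mu_2)u_1u_1^\top\|_*\le Cn^{-3/4}\|M\|,\qquad \|\Psi(M)\|\le C\delta^2\|M\|_*,\label{eq:split}\\
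\|\Gamma(M)\|\le C\delta\|M\|_F,\qquad \|\Gamma(M)\|_F\le C\delta\|M\|_*,\qquad \|\Gamma(M)\|_F\le Cn^{1/4}\|M\|.\label{eq:Gam}
\end{gather}
The same holds for the adjoints, with $u_1$ and $u_2$ exchanged.
\end{lemma}
\begin{proof}
A union bound over nets of three unit spheres gives $\|E\|_\inj\le C\sigma\sqrt n=C\delta$. The first expression in \eqref{eq:split} consists of two rank-one cross terms, each of norm at most $\lambda\|E\|_\inj\|M\|$. The second bound follows from $|\tr(E(x)ME(x')^\top)|\le\|E\|_\inj^2\|M\|_*$ for unit $x,x'$. Together they imply the first two bounds in \eqref{eq:Gam}, and $\|\Psi(M)\|\le C\|M\|$.

For fixed $M,M'$ of spectral norm at most one, $\langle M',\Psi(M)\rangle$ is a centered quadratic form in $n^3$ standard Gaussian variables, with matrix $n^{-2}M'\otimes M\otimes I$. By Hanson--Wright it is at most $C\sqrt n$ with probability $1-e^{-C'n^2}$, where $C'$ can be taken arbitrarily large. The spectral unit ball has a $\frac14$-net of size $9^{n^2}$. Hence $\|\Psi(M)\|_*\le C\sqrt n\|M\|$ for all $M$. The last bound follows from $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$.
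\end{proof}

The matrices to which we apply $\Gamma$ depend on the noise. We handle this by a leave-one-out argument.

\begin{lemma}\label{lem:loo}
Consider at most $e^{Cn}$ symmetric random matrices $M$. Suppose that, for each of them and each unit vector $x$, there is a symmetric matrix $M^x$ independent of $E(x)$. Then whp all of them satisfy
\[
\|\Psi(M)\|\le C\delta\sup_x\big(\|M^x\|+\|M-M^x\|_F\big).
\]
The same holds for $\Psi^*$ if $M^x$ is independent of $(E_ix)_{i\le n}$.
\end{lemma}
\begin{proof}
Given $M^x$, the variable $x^\top\Psi(M^x)x$ is a centered Gaussian quadratic form with matrix $n^{-2}M^x\otimes I$. Its absolute value is at most $C\delta\|M^x\|$ with probability $1-e^{-C'n}$. Take a union bound over the family and a $\frac14$-net of the sphere. Bound $\Psi(M-M^x)$ by \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:func}
There is a fixed interval $J=[-C,C]$ that whp contains the spectra of $S$ and $\widetilde S$. Moreover, whp all functions $f$ on $J$ satisfy
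\begin{equation}\label{eq:func}
\|\Gamma(f(S))\|+\|\Psi(f(S))\|+\|\Gamma^*(f(\widetilde S))\|\le C\delta\|f\|_\Lip .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:split} it suffices to bound $\Psi$ and $\Psi^*$. Lemma~\ref{lem:loo} with $M=I$ gives $\|S\|\le C$. On a bounded interval, the unit ball of $\|\cdot\|_\Lip$ has a $1/n$-net of size $e^{Cn}$ in the sup norm. Since $\Psi$ and $\Psi^*$ are bounded in the spectral norm, we may restrict $f$ to this net. We extend $f$ by constants outside the interval.

The matrix $S^x=S-\sqrt n\,\Phi^*(xx^\top)$ depends only on the slices $(I-xx^\top)Y_i$, and $\|S-S^x\|_F\le C$ by \eqref{eq:Gam}. Lemma~\ref{lem:loo} with $M^x=f(S^x)$ bounds $\Psi(f(S))$. In particular $\|\widetilde S\|\le C$.

For the last term we may replace $\widetilde S$ by $\widehat S=\sqrt n\,\Gamma(e^{\beta S})$, because $\tau(e^{\beta S})\asymp1$. Put $\Pi=I-xx^\top$ and $\widehat S^x=\sqrt n\,\Gamma(\Pi e^{\beta\Pi S\Pi}\Pi)$. This matrix depends only on the slices $Y_i\Pi$. Since $S-\Pi S\Pi$ has rank at most two, the exponential series gives $\|e^{\beta S}-\Pi e^{\beta\Pi S\Pi}\Pi\|_*\le C$. So $\|\widehat S-\widehat S^x\|_F\le C$ by \eqref{eq:Gam}, and Lemma~\ref{lem:loo} applies with $M^x=f(\widehat S^x)$.
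\end{proof}

\begin{theorem}\label{thm:outlier}
Assume $\kappa=\kappa(\theta,\beta)>1$. Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\tK$, and let $z$ be a top unit eigenvector with $\langle z,u_1\rangle\ge0$. Then whp
\[
\max_i|x_i-1|\le C\delta,\qquad x_1-x_2\ge c\delta,\qquad \langle z,u_1\rangle^2=1-\kappa^{-2}+o(1).
\]
\end{theorem}
\begin{proof}
\textbf{Independent weights.} Let $M$ be deterministic, with $cI\preceq M\preceq CI$, $\tau(M)$ convergent and $\tau(M^2)\to\varpi^2$. We claim that $\sqrt n\,\Psi(M)/\varpi$ satisfies the assumptions of (P2). Write $\sum_iE_iME_i^\top=n^{-2}\cG\cD\cG^\top$ with $\cD=I\otimes M$. By (P1) and Lemma~\ref{lem:loo}, only the upper edge needs proof.

We use a Gaussian comparison in the style of Gordon. Let $g,h$ be independent standard Gaussian vectors. For unit $x$, compare the processes $x^\top\cG\xi$ and $\|\xi\|\langle g,x\rangle+\langle h,\xi\rangle$. The increment variance of the second exceeds that of the first by
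\[
(\|\xi\|-\|\xi'\|)^2+2(1-\langle x,x'\rangle)(\|\xi\|\|\xi'\|-\langle\xi,\xi'\rangle)\ge0 .
\]
Sudakov--Fernique therefore gives
\[
\mathbb E\|\cG\cD^{1/2}\|\le\mathbb E\max_{\|y\|=1}\big(\|g\|\|\cD^{1/2}y\|+\langle\cD^{1/2}h,y\rangle\big).
\]
Write $\cD^{1/2}h=Ly_0$ with $\|y_0\|=1$. The inner product equals $L-\frac L2\|y-y_0\|^2$, so the maximum is at most $L+\|g\|\|\cD h\|/L+C\|g\|^2/L$. Its expectation is at most
\[
n\sqrt{\tau(M)}+\sqrt n\,\big(\varpi/\sqrt{\tau(M)}+o(1)\big).
\]
Gaussian concentration and squaring give $\lambda_{\max}(\sqrt n\,\Psi(M))\le2\varpi+o(1)$. This proves the claim.

\textbf{The signal.} Let $K_0=\sum_iE_i^\top E_i=I+\delta S_0$. By \eqref{eq:split}, $\|S-S_0-\theta u_2u_2^\top\|_*=o(1)$. The claim for $M=I$, applied to the transposed slices, and (P2) give $u_2^\top e^{\beta S}u_2\to\int e^{\beta x}\mu_\theta(dx)$. Also $\|e^{\beta S}-e^{\beta S_0}\|_*\le C$. With $\varpi^2=\int e^{2\beta x}\mu_0(dx)$, both parts of \eqref{eq:split} now yield
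\begin{equation}\label{eq:spiked}
\sqrt n\,\Gamma(e^{\beta S})=\varpi\kappa\,u_1u_1^\top+\sqrt n\,\Psi(e^{\beta S_0})+o(1)
\end{equation}
in the spectral norm.

\textbf{Decoupling.} By rotation invariance, the polar factor $(E_iK_0^{-1/2})_i$ is independent of $K_0$. Let primes refer to an independent copy of $E$, and put $M=K_0e^{\beta S_0}$. Then $\sum_iE_ie^{\beta S_0}E_i^\top$ has the law of $\sum_iE_i'\bar ME_i'^\top$, where
\[
\bar M=K_0'^{-1/2}MK_0'^{-1/2}=M-\tfrac\delta2(S_0'M+MS_0')+O(\delta^2).
\]
Condition on $M$ and apply Lemma~\ref{lem:loo}, removing one slice from $S_0'$ as in the proof of Lemma~\ref{lem:func}. This gives $\|\Psi'(S_0'M+MS_0')\|\le C\delta$, hence $\|\Psi'(\bar M-M)\|\le C\delta^2$. Thus, up to a multiple of the identity and an error $O(\delta)$, the matrix $\sqrt n\,\Psi(e^{\beta S_0})$ has the law of $\sqrt n\,\Psi'(M)$. Since $\tau(M^2)\to\varpi^2$, the first step applies. Multiples of the identity change neither gaps nor eigenvectors, so \eqref{eq:spiked}, (P2) and Lemma~\ref{lem:func} finish the proof.
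\end{proof}

From now on we assume $\kappa>1$ and work on the event on which these results hold. All remaining arguments are deterministic.

\begin{lemma}\label{lem:mle}
Let $Y^{(1)}=\lambda_*\hat u_1\otimes\hat u_2\otimes\hat u_3$ be a best rank-one approximation of $Y$, with $\lambda_*=\|Y\|_\inj$, and let $Y^\perp=Y-Y^{(1)}$. For suitable signs of the unit vectors $\hat u_a$,
\[
\|Y^{(1)}-\hW\|_F\le C\delta,\qquad \|Y^\perp\|_\inj\le C\delta,\qquad \|\hat u_a-u_a\|\le Cn^{-1/4}.
\]
Contracting $Y^\perp$ with any two of $\hat u_1,\hat u_2,\hat u_3$ gives zero.
\end{lemma}
\begin{proof}
The difference $Z=Y^{(1)}-\hW$ is a sum of at most eight orthogonal rank-one tensors. By optimality, $\|Z\|_F^2\le2\langle E,Z\rangle\le2\sqrt8\,\|E\|_\inj\|Z\|_F$. The three bounds follow. The last claim is the first-order optimality condition.
\end{proof}

\section{Spectral Dynamics of the Escape Flow}\label{sec:dyn}

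\subsection{The Escape Flow}

Near the origin, the leading part of $-\cL$ is $F(\bp)=\langle Y,X(\bp)\rangle$, up to a constant. In this section and the next, the factors are those of the flow
\[
\dot\bq=\nabla F(\bq),\qquad \bq(0)=\bp(0)/\alpha,
\]
which does not depend on $\alpha$ or $\eta$. Put $t_*=\beta\sqrt n$ and $\cM=\sum_iY_iVG_i^\top$. The equations are
\[
\dot G_i=U^\top Y_iV,\qquad \dot V=\sum_iY_i^\top UG_i,\qquad \dot W_j=(W_N\cdots W_{j+1})^\top\cM(W_{j-1}\cdots W_1)^\top .
\]
Since $G(0)=0$, we can eliminate $G$. With subscripts $t,r$ denoting times,
\begin{equation}\label{eq:volt}
\dot V_t=\int_0^t\Phi^*(U_tU_r^\top)V_r\,dr,\qquad \cM_t=\int_0^t\Phi(V_tV_r^\top)U_r\,dr .
\end{equation}
Differentiation verifies the usual conservation laws
\begin{equation}\label{eq:cons}
W_{j+1}^\top W_{j+1}=W_jW_j^\top,\qquad W_1^\top W_1-\sum_iG_iG_i^\top=I,\qquad V^\top V-\sum_iG_i^\top G_i=e^{-2t_*}I .
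\end{equation}
So all $W_j$ have the same singular values $s=s_1\ge s_2\ge\cdots$, and those of $U$ are $s_i^N$. Let $y,\tilde y$ be the top left and right singular vectors of $U$, and set
\[
H=G(\tilde y),\qquad \omega=\|\Phi(VV^\top)\|^{1/2}=\max_{\|x\|=1}\|Y(x)V\|_F .
\]
By \eqref{eq:cons}, $\|G(x)\|_F\le\|W_1x\|$, and hence $\|\cM x\|\le\omega\|W_1x\|$. Also $\|Y(x)\|_F\le C\|x\|$, so $\omega\le C\|V\|$.

\begin{lemma}\label{lem:hess}
For every stack $Z$ and all parameters,
\begin{equation}\label{eq:multi}
|\langle Z,X\rangle|\le\|Z\|_\inj\|G\|_F\|V\|_F\prod_j\|W_j\|_F,\qquad \|X\|_F\le\|G\|_F\|V\|_F\prod_j\|W_j\|_F .
\end{equation}
Along the flow, $\|\nabla^2F\|\le Cs^{N-1}(\omega+s_2+\lambda s)$.
\end{lemma}
\begin{proof}
For the first bound, expand $U$ in its singular value decomposition and use $\|U\|_*\le\prod_j\|W_j\|_F$. The second is submultiplicativity.

The $(W_j,W_l)$ and $(W_j,G)$ blocks of the Hessian have norm at most $s^{N-1}\omega$. For the $(W_j,V)$ block, split $G_i=\tilde y\tilde y^\top G_i+(I-\tilde y\tilde y^\top)G_i$. The two parts contribute at most $\|Y\|_\inj s^N$ and $\|K\|^{1/2}s^{N-1}s_2$. Splitting $U$ in the same way bounds the $(G,V)$ block by $\|Y\|_\inj s^N+\|K\|^{1/2}s_2^N$. The diagonal blocks vanish.
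\end{proof}

\subsection{Growth of the Shallow Layer}

Put $t_0=(t_*-3\log n)_+$ and $\phi(t)=\min\{1,e^{t-t_*}\}$. For $t\le t_0$ and $\xi\in J$, define
\[
f_t(\xi)=e^{-t_*}\cosh\big(t\sqrt{1+\delta\xi}\big),\qquad v_t=f_t(0),\qquad f_*(\xi)=e^{\beta\xi/2}.
\]

\begin{lemma}\label{lem:stage0}
For $0\le r\le t\le t_0$ we have $f_t\asymp v_t\asymp\phi(t)$ on $J$, and
\begin{gather*}
\|W_j-I\|_F\le Cn^{-5},\qquad \|(G,V)\|\le C\sqrt n\,\phi(t),\qquad \|V_t-f_t(S)\|_F\le n^{-3}v_t,\\
\|f_t-v_tf_*\|_\Lip\le C\delta(t_*-t)v_t,\qquad \int_r^t\|\nabla^2F\|\le t-r+C .
\end{gather*}
\end{lemma}
\begin{proof}
For $\beta=0$ these claims are immediate, so let $\beta>0$. The pair $(G,V)$ solves a linear equation whose generator has norm at most $\|U\|\|K\|^{1/2}$. While $\|W_j-I\|\le\delta$, this is at most $1+C\delta$. Since $\delta t_*=\beta$, we get $\|(G,V)\|\le C\sqrt n\,\phi$. Then $\|\dot W_j\|_F\le Cn\phi^2$, so $\|W_j-I\|_F\le Cn\phi^2\le Cn^{-5}$ up to time $t_0$.

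If $U$ is replaced by $I$, the solution has $V_t=f_t(S)$. Duhamel's formula bounds the difference by $Cn^{3/2}\phi^3\le n^{-3}v_t$. The $(G,V)$ block of the Hessian has norm at most $1+C\delta$, and the other blocks at most $C\sqrt n\,\phi$. This gives the integral bound.

Finally, with $\zeta=\sqrt{1+\delta\xi}-1$, we have $f_t/v_t=e^{t\zeta}-(1-\tanh t)\sinh(t\zeta)$. In $C^1(J)$, the last term is $O(\delta)$ and $t\zeta=\beta\xi/2+O(\delta(t_*-t))$. The claims on $f_t$ follow.
\end{proof}

\subsection{Amplification of the Outlier}

Define the kernels $\chi_U(t,r)=\tau(U_tU_r^\top)$ and $\chi_V(t,r)=\tau(V_tV_r^\top)$ from the actual flow. Continue $f_t$ and $v_t=f_t(0)$ to $t\ge t_0$, and define $w$ for $t\ge0$ with $w(0,x)=1$, by
\[
\partial_tf_t(\xi)=(1+\delta\xi)\int_0^t\chi_U(t,r)f_r(\xi)\,dr,\qquad
\partial_tw(t,x)=x\,w(t,x)^{N-1}\int_0^t\chi_V(t,r)w(r,x)^N\,dr .
\]
We will compare $V_t$ with $f_t(S)$, and each $W_j$ with $w(t,\tK)$. Write
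\[
a_t=w(t,x_1),\qquad b_t=w(t,x_n),\qquad g=a-b,\qquad \varepsilon=g/a,\qquad \rho=a/b .
\]
The measure $\nu_t(dr)=x_1\chi_V(t,r)a_t^{N-1}a_r^N\,dr$ on $[0,t]$ has mass $\dot a_t$. Put $L_{t,r}=(N-1)\varepsilon_t+N\varepsilon_r$.

\begin{lemma}\label{lem:scalar}
As long as $\chi_V>0$ and $a$ is finite, the following hold.
\begin{enumerate}
\item The function $w(t,\cdot)$ is increasing and convex on $[0,x_1]$. Moreover $w(t,x_2)\le Cb_t$ and $b_t\le C\sqrt n$.
\item We have $d\log\rho\ge\varepsilon\,d\log a$. In particular $\varepsilon$ is nondecreasing.
\item We have $\dot g\asymp(\delta+\varepsilon)\dot a$, $\ \varepsilon\le\delta a^C$, and $\int L_{t,r}\,\nu_t(dr)\le(1+2N\varepsilon_t)\dot g_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Picard iteration shows that $w(t,\cdot)$ is a power series with nonnegative coefficients. So is
\[
1-w(t,x)^{2-N}=(N-2)\,x\int_0^t\!\!\int_0^{t'}\chi_V(t',r)w(r,x)^N\,dr\,dt' .
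\]
Hence $w^{2-N}$ is concave and positive on $[0,x_1]$, and equals one at zero. It follows that
\[
w(t,x_2)^{2-N}\ge\frac{x_1-x_2}{x_1-x_n}\,b_t^{2-N},\qquad b_t^{2-N}\ge\frac{x_1-x_n}{x_1}.
\]
Theorem~\ref{thm:outlier} gives the first claim. Next,
\[
\dot b_t=\frac{x_n}{x_1}\int(1-\varepsilon_t)^{N-1}(1-\varepsilon_r)^N\,\nu_t(dr).
\]
Since $N\ge3$, this gives $\dot b/b\le(1-\varepsilon)\dot a/a$, which is the second claim. Subtracting the identity from $\dot a_t=\int\nu_t$ gives $\dot g\asymp(\delta+\varepsilon)\dot a$. Therefore $d\varepsilon\le C(\delta+\varepsilon)\,d\log a$, and $\varepsilon\le\delta a^C$. The last inequality follows from $(1-\varepsilon_t)^{N-1}(1-\varepsilon_r)^N\le(1+L_{t,r})^{-1}$ and $L_{t,r}\le2N\varepsilon_t$.
\end{proof}

\begin{theorem}\label{thm:amp}
Let $R=n^\gamma$, where $\gamma\in(0,1/40]$ is a sufficiently small constant. There are a time $t_1\in[t_0,t_0+C\log n]$ and a scale $b_*\in[1,C\sqrt n]$ with the following properties. We have $\|\bq\|\le n^C$ on $[0,t_1]$ and $\int_{t_0}^{t_1}\|\nabla^2F\|\le C\log n$. The point $\bq(t_1)/b_*$ satisfies, for some $R_0\asymp R$,
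\begin{equation}\label{eq:entry}
s\asymp R,\qquad s_2\le C,\qquad \|y-z\|+\|V-P^{1/2}\|+\|H\|+\|H-R_0E(z)P^{1/2}\|_F\le R^{-2}.
\end{equation}
\end{theorem}
\begin{proof}
In this proof $p\lesssim q$ means $p\le R^Cq$ with $C$ independent of $\gamma$. This notation absorbs constants and powers of $\log n$. Let $e_t=\max_j\|W_j(t)-w(t,\tK)\|$. Let $t_1$ be the supremum of the times up to which the flow exists and, from $t_0$ on,
\begin{equation}\label{eq:boot}
\rho\le R,\qquad e_t\le n^{-1/8}(g_t+1/n),\qquad \|V_t-v_tf_*(S)\|\le n^{-1/10}v_t .
\end{equation}
By Lemma~\ref{lem:stage0}, these hold strictly at $t_0$, and $e_t+a_t-1\le Cn^{-5}$ on $[0,t_0]$. Before $t_1$ we have
\[
\chi_V(t,r)\asymp v_tv_r,\qquad \chi_U(t,r)\ge\tfrac12(b_tb_r)^N,\qquad b_t\asymp1+v_t .
\]
The last relation follows by taking traces in \eqref{eq:cons}, since $\|W_j\|_F^2\asymp nb^2$ by Lemma~\ref{lem:scalar}. In particular $\log(v_t/v_{t_0})\le C\log n$.

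\textbf{The shallow layer.} We use the following comparison. Suppose that $k_t$ is nondecreasing, $0\le h_{t_0}\le k_{t_0}v_{t_0}$, and
\[
\dot h_t\le(1+C\delta)\int_{t_0}^t\chi_U(t,r)h_r\,dr+k_t\dot v_t .
\]
The running maximum $\bar h$ of $h/v$ then satisfies $d\bar h\le(C\delta\bar h+k)\,d\log v$. Hence $h_t\le Ck_tv_t\log n$.

First take $h_t=\|f_t-v_tf_*\|_\Lip$. For $r\le t_0$ we have $\chi_U(t,r)\asymp\chi_U(t,0)$, and
\begin{equation}\label{eq:past}
\int_0^{t_0}(t_*-r)v_r\,dr\le C\log n\int_0^{t_0}v_r\,dr .
\end{equation}
By Lemma~\ref{lem:stage0} we may take $k=C\delta\log n$. Thus
\begin{equation}\label{eq:f}
\|f_t-v_tf_*\|_\Lip\lesssim\delta v_t\qquad(t\ge t_0).
\end{equation}

Next let $Z_t=V_t-f_t(S)$ and $M=U_tU_r^\top-\chi_U(t,r)I$. By \eqref{eq:volt},
\[
\dot Z_t=\int_0^t\big(\chi_U(t,r)KZ_r+\Gamma^*(M)V_r\big)\,dr .
\]
By \eqref{eq:boot}, $\|M\|\lesssim(\varepsilon_t+1/n)\chi_U$ and $\|U_tU_r^\top-w(t,\tK)^Nw(r,\tK)^N\|\lesssim n^{-1/8}\chi_U$. The function $w(t,\cdot)^Nw(r,\cdot)^N$ is increasing and convex, so its largest slope between eigenvalues of $\tK$ is the one between $x_2$ and $x_1$. Linear interpolation therefore represents $w(t,\tK)^Nw(r,\tK)^N$ as a function of $\widetilde S$ with norm $\|\cdot\|_\Lip\le C(a_ta_r)^N\lesssim\chi_U$. Now \eqref{eq:Gam} and \eqref{eq:func} give
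\[
\|\Gamma^*(M)\|\lesssim n^{-1/8}\chi_U,\qquad \|\Gamma^*(M)\|_F\lesssim n^{1/4}(\delta+\varepsilon_t)\chi_U .
\]
Since $\|V_r\|\le Cv_r$, two more applications of the comparison yield
\begin{equation}\label{eq:Z}
\|Z_t\|\lesssim n^{-1/8}v_t,\qquad \|Z_t\|_F\lesssim n^{1/4}(\delta+\varepsilon_t)v_t .
\end{equation}
For small $\gamma$, \eqref{eq:f} and \eqref{eq:Z} strictly improve the third bound in \eqref{eq:boot}.

\textbf{The deep layers.} We have $\Phi(V_tV_r^\top)-\chi_V\tK=\Gamma(V_tV_r^\top-\chi_VP)$. Write
\[
V_tV_r^\top=v_tv_re^{\beta S}+(f_tf_r-v_tv_rf_*^2)(S)+\big(V_tV_r^\top-(f_tf_r)(S)\big).
\]
The map $M\mapsto M-\tau(M)P$ annihilates the first term. We apply \eqref{eq:func} to $P$ and to the second term, and the first bound in \eqref{eq:Gam} to the third. By \eqref{eq:f}, \eqref{eq:Z} and Lemma~\ref{lem:stage0},
\[
\|\Phi(V_tV_r^\top)-\chi_V\tK\|\lesssim\big(\delta^2(1+(t_*-r)_+)+n^{-1/4}(\delta+\varepsilon_t)\big)\chi_V .
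\]
For small $\gamma$, \eqref{eq:past} and Lemma~\ref{lem:scalar} then give
\[
a_t^{N-1}\int_0^t\|\Phi(V_tV_r^\top)-\chi_V\tK\|\,a_r^N\,dr\le n^{-1/5}\dot g_t .
\]

Suppose that $e_r\le\psi(g_r+1/n)$ for all $r\le t$, where $\psi\le1$. The integrand in the equation for $W_j$ contains $N-1$ layers at time $t$ and $N$ layers at time $r$. Comparing it factor by factor with the equation for $w(t,\tK)$, we obtain
\[
\dot e_t\le\int\big(\exp(\psi L_{t,r}+2N\psi/n)-1\big)\,\nu_t(dr)+Cn^{-1/5}\dot g_t
\le\big(\psi(1+C_1\varepsilon_t)+Cn^{-1/5}\big)\dot g_t .
\]
The second step uses the third claim of Lemma~\ref{lem:scalar}. Define the increasing function
\[
\psi_t=n^{-1/6}\exp\int_0^t\Big(C_1\varepsilon+\frac1{\log n}\Big)\,d\log(g+1/n).
\]
By the second claim of that lemma,
\[
\int\varepsilon\,d\log(g+1/n)\le\int\frac{dg}a=\varepsilon+\int\varepsilon\,d\log a\le1+\log R .
\]
Thus $\psi_t\lesssim n^{-1/6}$. The derivative of $\psi_t(g_t+1/n)$ is $\psi_t(1+C_1\varepsilon_t+1/\log n)\dot g_t$, which dominates the bound on $\dot e_t$. So the inequality $e_t<\psi_t(g_t+1/n)$, valid on $[0,t_0]$, persists. This strictly improves the second bound in \eqref{eq:boot}.

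\textbf{Duration and final state.} Let $Q_t=\int_0^ta^Nv$. Since $\chi_V\asymp v_tv_r$, we have $a\dot a\asymp Q\dot Q$. Hence $a\asymp1+Q$ and $\int a^{N-1}v=\int dQ/a\le C\log n$.

Because $\varepsilon\le\delta a^C$, the value $\varepsilon=\frac12$ is not reached before $b\ge n^c$. So $a\le C$ while $v\le1$. This period lasts at most $C\log n$ after $t_0$, since $\dot v\ge\frac12\int_0^tv$. Altogether
\[
t_1-t_0\le\int_{t_0}^{t_1}a^{N-1}b\le C\log n .
\]
Lemma~\ref{lem:hess} gives $\|\nabla^2F\|\le Ca^{N-1}b$, which proves the Hessian bound. The flow is bounded by $n^C$ up to $t_1$, and the last two bounds in \eqref{eq:boot} are strict. Hence $\rho(t_1)=R$.

Put $b_*=v_{t_1}\tau(e^{\beta S})^{1/2}\asymp b_{t_1}\ge n^c$. The claims on $s$, $s_2$ and $V$ follow from \eqref{eq:boot} and Lemma~\ref{lem:scalar}. Wedin's theorem gives $y,\tilde y=z+O(n^{-1/8})$. Finally $H=\int_0^{t_1}Y(U_r\tilde y)V_r\,dr$, and the times $r\le t_0$ contribute $O(n^{-3})$. Therefore
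\[
H/b_*=R_0\big(Y(z)P^{1/2}+O(n^{-1/10})\big)
\]
in the Frobenius norm, with $R_0=Q_{t_1}/v_{t_1}\asymp R$. Since $\|Y(z)\|\le2\lambda$ and $\|Y(z)-E(z)\|_F\le\lambda$, this proves \eqref{eq:entry}.
\end{proof}

\section{Collapse to Rank One}\label{sec:collapse}

At time $t_1$ the deep chain has a dominant direction, but its overlap with $u_1$ may be a small constant. We now show that the remaining factors follow this direction, and that the overlap then improves.

By homogeneity, dividing the parameters by $b_*$ and multiplying time by $b_*^N$ gives another solution of the flow. This does not change $\int\|\nabla^2F\|\,dt$. We work with the rescaled solution, started from \eqref{eq:entry}. Lemma~\ref{lem:hess} still holds, and \eqref{eq:cons} gives $s^2-1\le\|H\|_F^2\le s^2$. Primes denote derivatives in the clock $\ell$ defined by $d\ell=s^Ndt$, with $\ell=0$ at the start.

\begin{lemma}\label{lem:ode}
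While $s_2\le C$ and $s\ge cR$, we have $\|V\|_F\le C\sqrt n+s$, $\ s_2'\le C\omega s^{-3}$, and
\begin{align*}
V'&=Y(y)^\top H+\mathcal E_V, & \|\mathcal E_Vx\|&\le Cs^{-3}\|Vx\|\quad\text{for all }x,\\
H'&=Y(y)V+\mathcal E_H, & \|\mathcal E_H\|_F&\le C\omega s^{-2},\\
y'&=s^{-2}(I-yy^\top)Y[HV^\top]+O(\omega s^{-3}).
\end{align*}
\end{lemma}
\begin{proof}
The bound on $\|V\|_F$ follows by taking traces in \eqref{eq:cons}. By the same laws, as in \cite{ACH},
\[
\dot U=\sum_j(UU^\top)^{(N-j)/N}\cM(U^\top U)^{(j-1)/N}.
\]
Let $y_i,\tilde y_i$ be the singular vectors of $U$, and let $\cM_{il}=y_i^\top\cM\tilde y_l$. First-order perturbation theory gives $\dot s_i=s_i^{N-1}\cM_{ii}$ and
\[
\dot y=\sum_{i\ge2}\frac{s^N\cM_{i1}+s_i^N\cM_{1i}}{s^2-s_i^2}\,y_i,\qquad
\dot{\tilde y}=\sum_{i\ge2}\frac{s^N\cM_{1i}+s_i^N\cM_{i1}}{s^2-s_i^2}\,\tilde y_i .
\]
Here $\cM\tilde y=Y[HV^\top]$ has norm at most $\omega s$, and $\cM$ has norm at most $\omega s_2$ on $\tilde y^\perp$. This proves the claims on $s_2$ and $y$, and gives $\|\tilde y'\|\le C\omega s^{-2}$. The remaining errors are $\mathcal E_H=G(\tilde y')$ and $\mathcal E_V=s^{-N}\sum_iY_i^\top(U-s^Ny\tilde y^\top)G_i$. Both are bounded by \eqref{eq:cons}, using $\tilde y'\perp\tilde y$.
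\end{proof}

\begin{lemma}\label{lem:collapse}
There is $\ell_2\le Cn^{1/4}\log n$ with $s(\ell_2)=n^2$. On $[0,\ell_2]$,
\[
s_2\le C,\qquad c(R+\ell)\le s\le n^2,\qquad \omega\le C(1+\lambda s),\qquad \langle y,u_1\rangle\ge c .
\]
At $\ell_2$, the vector $\zeta=V^\top u_2$ satisfies $\|V-u_2\zeta^\top\|_F+\|H-u_3\zeta^\top\|_F\le Cs/R$.
\end{lemma}
\begin{proof}
Let $\bar u$ be the unit bisector of $z$ and $u_1$. By Theorem~\ref{thm:outlier}, both vectors are within a constant angle $\vartheta_0<\pi/4$ of $\bar u$. Fix $\vartheta_1\in(\vartheta_0,\pi/4)$. Put $m=\langle y,u_1\rangle$, $\varphi=\lambda\int_0^\ell m$ and $\Lambda=e^\varphi$. For a large constant $C_*$, consider the maximal interval on which $\ell\le n^{1/4}\log^2n$, $s\le n^2$, and
\begin{equation}\label{eq:boot2}
s_2\le C_*,\qquad C_*^{-1}\le\frac{s}{R+\ell+\Lambda}\le C_*,\qquad \angle(y,\bar u)\le\vartheta_1 .
\end{equation}
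On this interval $m\ge\cos2\vartheta_1>0$ and $\delta\ell\le R^{-2}$. We show that \eqref{eq:boot2} stays strict.

\textbf{Spectral norms.} We have $Y(y)=\lambda m\,u_3u_2^\top+E(y)$. Keeping only the first term, the linear system for $(V,H)$ has a propagator of norm $\Lambda(\ell)/\Lambda(r)$ from $r$ to $\ell$. The other terms in Lemma~\ref{lem:ode} have spectral norm at most $C(\delta+s^{-2})(\|V\|+\|H\|)$, and $\int(\delta+s^{-2})\,d\ell\le C/R$. With $\zeta_0=P^{1/2}u_2$, Duhamel's formula and \eqref{eq:entry} give
\begin{equation}\label{eq:lin}
V=P^{1/2}+(\cosh\varphi-1)u_2\zeta_0^\top+O(\Lambda/R),\qquad H=\sinh\varphi\,u_3\zeta_0^\top+O(\Lambda/R).
\end{equation}
Since $\|\zeta_0\|\asymp1$, it follows that
\begin{equation}\label{eq:sign}
\|V\|+\|H\|\le C\Lambda,\qquad \Lambda\le Cs,\qquad u_3^\top HV^\top u_2\ge-C .
\end{equation}
For large $n$, these constants do not depend on $C_*$. Moreover $\omega\le\lambda\|V\|+C\delta\|V\|_F\le C(1+\lambda s)$. Thus $\int\omega s^{-2}d\ell\le C/R$, and $s_2$ increases by $o(1)$.

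\textbf{Frobenius norms.} Integrating $\|V'\|_F\le\lambda\|H\|+C\delta s+Cs^{-3}\|V\|_F$ gives
\[
\|V-P^{1/2}\|_F\le C(\sqrt nR^{-2}+s).
\]
Decompose
\[
H=E(x)P^{1/2}+u_3h^\top+H_\circ,\qquad x=R_0z+\int_0^\ell y,\qquad h=\lambda\int_0^\ell mV^\top u_2 .
\]
Then $\|h\|\le C\Lambda$, and $\|x\|\asymp R+\ell$ by the angle bound. Also $H_\circ'=E(y)(V-P^{1/2})+\mathcal E_H$, so $\|H_\circ\|_F\le Cs/R$. By \eqref{eq:func},
\[
E[E(x)P]=(I+\Psi(P))x=x+O(\delta\|x\|),\qquad \|E(x)P^{1/2}\|_F=(1+o(1))\|x\|.
\]
Hence $\frac12\|x\|-C\Lambda\le s\le2\|x\|+C\Lambda$. Together with $\Lambda\le Cs$, this gives $s\asymp R+\ell+\Lambda$ with constants independent of $C_*$.

\textbf{The direction.} The difference $HV^\top-E(x)P$ equals
\[
E(x)P^{1/2}(V-P^{1/2})^\top+u_3h^\top V^\top+H_\circ V^\top,
\]
whose nuclear norm is at most $C(\sqrt n\,s/R+s^2)$. Therefore $E[HV^\top]=x+O(s/R+\delta s^2)$. By \eqref{eq:sign} and Lemma~\ref{lem:ode}, there is a scalar $p\ge0$ with
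\[
y'=s^{-2}(I-yy^\top)(x+pu_1)+O\big(1/(Rs)+\delta\big).
\]
The error integrates to $o(1)$. Let $\vartheta$ be the larger of $\vartheta_0$ and the running maximum of $\angle(y,\bar u)$. The vector $x+pu_1$ is a nonnegative combination of unit vectors $y^\circ$ within angle $\vartheta$ of $\bar u$. Whenever $\angle(y,\bar u)=\vartheta$, each of them satisfies
\[
\langle\bar u,(I-yy^\top)y^\circ\rangle\ge(1-\langle y,y^\circ\rangle)\cos\vartheta\ge0 .
\]
So $\cos\vartheta$ decreases by $o(1)$ in total, and \eqref{eq:boot2} stays strict.

Since $s\ge c\Lambda\ge ce^{c\lambda\ell}$, the value $n^2$ is reached at some $\ell_2\le Cn^{1/4}\log n$. At that time, the equation for $V$ gives $\|(I-u_2u_2^\top)V\|_F\le C(\sqrt n+\delta\ell s)$. The decomposition of $H$ gives $\|(I-u_3u_3^\top)H\|_F\le Cs/R$, and \eqref{eq:lin} gives $\|V^\top u_2-H^\top u_3\|\le Cs/R$. This proves the last claim.
\end{proof}

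Call $\Xi$ a \emph{width-one point} if its factors are $W_j=z_jz_{j-1}^\top$, $G_i=(\hat u_3)_i\,z_0\hat z^\top$ and $V=\hat u_2\hat z^\top$, for unit vectors $z_0,\dots,z_N,\hat z$ with $z_N=\hat u_1$. Then $\|\Xi\|^2=D$ and $\lambda_*X(\Xi)=Y^{(1)}$. The next statement is in the original scale of the flow.

\begin{theorem}\label{thm:flow}
Fix $B'\ge1$, and allow constants to depend on $B'$. There are $t_3=\beta\sqrt n+O(\log n)$, a number $d\in[n^2,n^C]$ and a width-one point $\Xi$ such that $\|\bq(t_3)-d\,\Xi\|\le n^{-B'}d$. For $0\le r\le t\le t_3$,
\begin{equation}\label{eq:ampl}
\|\bq(t)\|\le n^C,\qquad \|(G,V)(t)\|\le n^C\phi(t),\qquad \exp\int_r^t\|\nabla^2F\|\le n^C\frac{\phi(t)}{\phi(r)} .
\end{equation}
\end{theorem}
\begin{proof}
Continue the rescaled flow from $\ell_2$. Put $m=\langle y,\hat u_1\rangle$, $\zeta_2=V^\top\hat u_2$, $\zeta_3=H^\top\hat u_3$, $\varrho=\frac12\|\zeta_2+\zeta_3\|$, and
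\[
\Delta_1=\|y-\hat u_1\|,\qquad
\Delta_2=\frac{\|V-\hat u_2\zeta_2^\top\|_F+\|H-\hat u_3\zeta_3^\top\|_F+\|\zeta_2-\zeta_3\|}{\varrho},\qquad \Delta=\Delta_1+\Delta_2 .
\]
By Lemmas~\ref{lem:mle} and~\ref{lem:collapse}, initially $\Delta_2=o(1)$ and $m\ge2c_0$ for some constant $c_0>0$. Consider the maximal interval on which $m\ge c_0$, $\Delta_2\le\frac1{10}$, $\varrho\ge n$ and $s_2\le s_2(\ell_2)+1$. There $s\asymp\varrho$, $\langle\zeta_2,\zeta_3\rangle\asymp\varrho^2$ and $\omega\le C\lambda s$. The vanishing contractions in Lemma~\ref{lem:mle} give
\[
\|Y^\perp(y)V\|_F+\|Y^\perp(y)^\top H\|_F\le C\delta\varrho\Delta,\qquad \|Y^\perp[HV^\top]\|\le C\delta\varrho^2\Delta .
\]

In Lemma~\ref{lem:ode}, the part $Y^{(1)}$ of $Y$ contributes $\pm\lambda_*m(\zeta_2\pm\zeta_3)$ to $(\zeta_2\pm\zeta_3)'$. It does not move $V-\hat u_2\zeta_2^\top$ or $H-\hat u_3\zeta_3^\top$. It contributes $\lambda_*\langle\zeta_2,\zeta_3\rangle s^{-2}(I-yy^\top)\hat u_1$ to $y'$. Hence
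\[
(\log\varrho)'\asymp\lambda,\qquad \Delta_i'\le-c\lambda\Delta_i+C\delta\Delta+C\varrho^{-2}\qquad(i=1,2).
\]
Since $\delta=o(\lambda)$, neither $\Delta_i$ increases by more than $o(1)$. Neither does $s_2$, because $s_2'\le C\lambda\varrho^{-2}$. So the interval is unbounded in $\ell$. Adding the two inequalities gives $\Delta\le C(n^2/\varrho)^{c}$.

By \eqref{eq:cons}, $W_j=s\,z_jz_{j-1}^\top+O(\sqrt n)$ in the Frobenius norm, where $z_0=\tilde y$, $z_j=W_jz_{j-1}/s$ and $z_N=y$. The stack $((I-\tilde y\tilde y^\top)G_i)_i$ also has norm $O(\sqrt n)$. So the parameters are within $C(\varrho\Delta+\sqrt n)$ of $\varrho\,\Xi$ for a width-one point $\Xi$. We stop when $\varrho$ reaches a sufficiently large power of $n$, and put $d=b_*\varrho$.

At that time $\ell\le Cn^{1/4}\log n$, and the time elapsed since $t_1$ is at most $\int s^{-N}d\ell\le1$. By Lemma~\ref{lem:hess}, the integral of $\|\nabla^2F\|$ over this period is at most $C\int(s^{-1}+\lambda)\,d\ell\le C\log n$. Lemma~\ref{lem:stage0} and Theorem~\ref{thm:amp} complete the proof of \eqref{eq:ampl}.
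\end{proof}

\section{The Stability of Implicit Regularization}\label{sec:main}

We return to gradient descent on $\cL$ and write $X(k)=X(\bp(k))$. The best rank-one approximation $Y^{(1)}$ is the maximum likelihood estimator of $\hW$. As in \cite{CGMR,WC}, the effective rank of a matrix $M$ is $\|M\|_*/\|M\|$.

\begin{theorem}\label{thm:main}
Fix $N\ge3$, $B\ge1$, $\theta>0$ and $\beta\ge0$ with $\kappa(\theta,\beta)>1$. In particular, one may take $\beta=0$ and $\theta>1$, or $\beta=1$ and $\theta\ge0.86^2$. There is $A_0=A_0(N,B,\theta,\beta)$ such that the following holds for each fixed $A\ge A_0$.

Let $Y$ follow \eqref{eq:model} with $\sigma=1/n$, and let $\alpha=n^{-A}$. With probability tending to one as $n\to\infty$, for every $\eta\in(0,1]$ there are
\[
T_0=\frac{\beta\sqrt n+O(\log n)}{\eta\,\alpha^N},\qquad T_1=T_0+\frac{\sqrt n}{\eta},
\]
such that the iterates of \eqref{eq:gd} satisfy, for all $k\in[T_0,T_1]$,
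\[
\|X(k)-Y^{(1)}\|_F\le n^{-B},\qquad \|X(k)-\hW\|_F\le C\sigma\sqrt n=O(n^{-1/4})\,\|\hW\|_F .
\]
On this interval every unfolding of $X(k)$ has effective rank at most $1+Cn^{3/4-B}$. Moreover, for all $k\le T_1$, the iterate $X(k)$ is within Frobenius distance $n^{-B}$ of the segment from $0$ to $Y^{(1)}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:flow} with $B'=B+1$. The exponents $C$ below do not depend on $A$.

\textbf{Following the flow.} Put $\eta_*=\eta\alpha^N$ and $\bq_k=\bp(k)/\alpha$. By homogeneity,
\[
\bq_{k+1}=\bq_k+\eta_*\nabla F(\bq_k)-\tfrac12\eta_*\alpha^D\,\nabla\|X\|_F^2(\bq_k).
\]
Let $e_k=\|\bq_k-\bq(k\eta_*)\|$ and $k_3=\lfloor t_3/\eta_*\rfloor$. Suppose inductively that $e_k\le\alpha\phi(k\eta_*)$. By \eqref{eq:multi} and \eqref{eq:ampl}, all derivatives of $F$ and $\|X\|_F^2$ are at most $n^C$ within distance one of the flow. Both gradients vanish when $(G,V)=0$. So at the points considered they are at most $n^C\phi(k\eta_*)$. For large $A$ and $k<k_3$, Taylor's formula gives
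\[
e_{k+1}\le\Big(1+\frac{\eta_*}n+\int_{k\eta_*}^{(k+1)\eta_*}\|\nabla^2F\|\Big)e_k+n^C\eta_*(\eta_*+\alpha^D)\,\phi(k\eta_*).
\]
Unrolling this with \eqref{eq:ampl} gives $e_k\le n^C\alpha^N\phi(k\eta_*)$, which closes the induction for large $A$.

Consequently $\|X(k)\|_F\le(\alpha n^C)^D\le n^{-B}$ for $k\le k_3$. For $k\ge k_3$, write $\bp(k)=d_k\Xi+\mathbf h_k$ with $\mathbf h_k\perp\Xi$, and put $r_k=\|\mathbf h_k\|/d_k$. Then
\[
\tfrac12\alpha n^2\le d_{k_3}\le\alpha n^C,\qquad r_{k_3}\le Cn^{-B'} .
\]

\textbf{Following the ray.} Rescale so that $\lambda_*=1$. The step size becomes $\bar\eta=\eta\lambda_*^{2-2/D}$, so that $c\eta n^{-1/2}\le\bar\eta\le C\eta n^{-2/5}$. Also $\|Y^\perp\|_\inj\le Cn^{-1/4}$.

By \eqref{eq:multi} and the arithmetic--geometric mean inequality, $\Xi$ maximizes both $F$ and $\|X\|_F^2$ on the sphere $\|\bp\|^2=D$. The first-order conditions and Euler's identity give
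\[
\nabla\cL(d\,\Xi)=-d^{D-1}(1-d^D)\,\Xi .
\]
In particular $\nabla^2\cL(d\,\Xi)$ preserves $\Xi^\perp$. The second-order condition gives $\nabla^2F(\Xi)\preceq I$ on $\Xi^\perp$. Up to a constant, $\cL=\frac12\|X-Y^{(1)}\|_F^2-\langle Y^\perp,X\rangle$, and the first term is minimal at $\Xi$. So $\nabla^2\cL(\Xi)\succeq-Cn^{-1/4}I$. By homogeneity,
\[
\nabla^2\cL(d\,\Xi)=d^N\big(d^D\nabla^2\cL(\Xi)-(1-d^D)\nabla^2F(\Xi)\big).
\]
Hence, on $\Xi^\perp$ and for $0<d\le1+n^{-1/4}$,
\[
0\preceq I-\bar\eta\nabla^2\cL(d\,\Xi)\preceq\big(1+\bar\eta d^N(1-d^D+Cn^{-1/4})\big)I .
\]
By \eqref{eq:multi}, the third derivative of $\cL$ is at most $Cd^{D-3}$ within distance $d$ of $d\,\Xi$. Therefore, while $r_k\le n^{-1/4}$ and $d_k\le1+n^{-1/4}$,
\[
d_{k+1}=d_k+\bar\eta d_k^{D-1}\big(1-d_k^D+O(r_k^2)\big),\qquad r_{k+1}\le r_k\big(1+Cn^{-1/4}\bar\eta d_k^N\big).
\]

The first recursion is the scalar recursion of \cite{CGMR}, up to its error term. Suppose that $r_k\le2r_{k_3}$. Then $d_k\le1+Cn^{-2B'}$ throughout. The sequence $d_k$ reaches $\frac12$ within $C/(\bar\eta d_{k_3}^N)\le1/\eta_*$ steps, and during these steps $\sum\bar\eta d_k^N\le CA\log n$. After at most $C\log n/\bar\eta\le1/\eta_*$ further steps we have $|d_k-1|\le n^{-B'}$, and this persists. Let $T_0$ be the first such index.

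The next $\sqrt n/\eta$ steps add at most $Cn^{1/10}$ to $\sum\bar\eta d_k^N$. Up to $T_1$ this sum is therefore $o(n^{1/4})$, and the second recursion confirms $r_k\le2r_{k_3}$. Thus
\[
\|X(k)-d_k^DY^{(1)}\|_F\le Cn^{-B'}\qquad(k_3\le k\le T_1).
\]
Undoing the scaling multiplies the errors by $\lambda_*<1$. This proves both statements about $Y^{(1)}$, and Lemma~\ref{lem:mle} gives the bound for $\hW$. Finally, on $[T_0,T_1]$ each unfolding has nuclear norm at most $\lambda_*+n^{1/2-B}$ and spectral norm at least $\lambda_*-n^{-B}$. This bounds the effective rank.
\end{proof}

\begin{remark}
Knowledge of $T_0$ is not needed for estimation. Take $B\ge3$ and stop at the first $k$ with $\|X(k)\|_F\ge1/n$. By the last statement of the theorem and $\|Y\|_F\le C\sqrt n$, the orthogonal projection of $Y$ onto the line spanned by $X(k)$ is within $Cn^{3/2-B}$ of $Y^{(1)}$.
\end{remark}

\section{Conclusion}\label{sec:concl}

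With shared layers, the low-rank phase of gradient descent can be more stable than the leading singular vectors of the data. Under the condition $\kappa(\theta,\beta)>1$, plain gradient descent approximates the maximum likelihood estimator for third-order tensor PCA in polynomially many iterations. This includes a range of signal strengths in which every unfolding fails. The gain comes from the interaction of a shallow layer, which reweights the data, with a deep chain, which amplifies the resulting outlier.

The result has several limits. It is asymptotic, holds for fixed $\theta$, and concerns rank-one signals in Gaussian noise. The condition $\kappa>1$ is sufficient, and we have not shown that it is necessary. Passing below the unfolding threshold uses one exponentially small initial scale, and the iteration is analyzed in exact arithmetic. The guaranteed low-rank interval is short compared with the time needed to reach it. Higher ranks, higher orders, and the effect of several interacting shallow layers are natural next questions.

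\end{document}
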